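# Composing Reinforcement Learning Policies, with Instance-Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-level controller crosses a map of rooms by chaining low-level policies, each trained separately together with a latent model. Delgrange et al. (AAMAS 2025) bound the gap between its true and predicted values by the training losses. Their bound assumes state coverage and diverges as the discount factor $\gamma$ tends to one. Its explicit constant is exponential in the number of states: it is at least $C^{|\mathcal S|}$, where $C$ bounds the ratio between training and entrance distributions. We remove the divergence and show that the best constant is exactly $\gamma^2C^2$ for $C\ge2$. Our main result is a more general bound that needs no coverage assumption and is optimal on every instance. For every environment, planner, choice of training distributions and level of losses, it is within a factor 3 of the largest gap that those losses permit over all discounted objectives. Its linearization has the least possible coefficients.

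## 1 Introduction

We study what can be guaranteed about a controller whose parts were validated separately. Think of a robot that learns to cross each room of a building in simulation, from start positions chosen by the designer. Once deployed, it enters the rooms through their doors, in an order chosen by a planner. Model errors that were rare in training may then be common.

Delgrange, Avni, Lukina, Schilling, Nowé and Pérez [1] formalize this setting. Each low-level policy $j$ comes with a latent model and a transition loss $L_j$. Their main theorem [1, Thm. 5] compares the true value $V$ of the controller with its latent value $\bar V$:

$$|V-\bar V|\le\frac{L_{\mathcal I}+K\,\mathbb E_{j\sim\xi}L_j}{\xi(s_{\rm reset})\,(1-\gamma)}.\tag{1}$$

Here $\xi$ is the controller's stationary distribution and $L_{\mathcal I}$ is the loss of the latent entrance distributions. The theorem assumes that every state seen in deployment can be seen in training. When training and entrance distributions are within a factor $C$ of each other, the explicit value given for $K$ is at least $C^{|\mathcal S|}$.

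**Approach.** We follow the true and latent runs until they first disagree. As a function of the entry state, the discounted chance of a disagreement in a room is always a mixture of hitting probabilities. Coverage should therefore compare how likely training and deployment are to *hit* a set. At the high level, we allow the analysis to abandon a run and pay for it in full. A minimax argument shows that these two steps lose only a constant factor.

**Contributions.**

1. *An instance-optimal lifting theorem* (Thm. 2). We bound the gap for all $\gamma\in(0,1]$, all history-dependent planners and all discounted objectives, without assuming coverage. On every instance, some latent model with the given losses attains a third of the bound.
2. *The optimal form of (1)* (Thm. 3). The factor $1/(1-\gamma)$ can be deleted and $K$ replaced by $\gamma^2C^2$. This constant cannot be lowered.
3. *Computation* (Thm. 4). For explicitly given rooms, the bound is the value of a linear program. Approximating the worst-case gap within a constant below $\mathrm e/(\mathrm e-1)$ is NP-hard.
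4. *Certification* (Thm. 1, Cor. 1). The losses can be replaced by probably approximately correct (PAC) estimates, which yield a planner with a certified value.

**Related work.** Bounds of this kind descend from the simulation lemma [2]. Lobel and Parr [3] obtain its tight form for uniformly bounded errors by tracking the overlap of two processes; our coupling uses the same classical idea. Deep SPI [4] extends latent value bounds to changes of policy, whereas we change the entrances. Other compositional guarantees [5, 6] start from success probabilities of subtasks rather than average model errors.

Ratios of occupancy measures [7] and their clipped versions [8] are the usual measures of coverage. Closest to our upper bound, Suwandi [9, Thm. 4] charges the probability of reaching a poorly covered state–action pair, and van der Laan and Kallus [10] stop a trajectory when it leaves the covered region. Thus the idea of stopping is not new. However, ratios, clipping and stopping at poorly covered states can all lose an unbounded factor in our setting (Example 2). We know of no earlier lifting bound with a converse on every instance.

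Comparing measures through excessive functions is classical potential theory, notably in Rost's work [11]. Lemma 1 is a finite-state fact of that kind, proved here for completeness. Our hardness proof adapts the known connection between maximum coverage and the interdiction of Markovian evaders [12, 13]. Cor. 1 combines pessimism [14] with shortest-path planning over subtasks [15].

## 2 Preliminaries

**Notation.** Measures are row vectors and functions are column vectors, so $\nu h=\sum_s\nu(s)h(s)$. We write $\mathrm{TV}$ for total variation distance, $\phi\nu$ for the image of $\nu$ under $\phi$, and $x_+=\max\{x,0\}$. In ratios, $0/0=0$. Fix $\gamma\in(0,1]$ and put $\gamma^\infty=0$, also when $\gamma=1$.

**Limiting behavior.** We use the *cycle formula*. If a Markov chain returns to $s_{\rm reset}$ in finite mean time $T$, then $\xi(s_{\rm reset})=1/T$, and $T\xi(s)$ is the expected number of visits to $s$ per cycle.

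**Objectives and values.** A *$\gamma$-objective* is a measurable function $f$ from infinite sequences to $[0,1]$ such that $|f(\omega)-f(\omega')|\le\gamma^t$ whenever $\omega$ and $\omega'$ agree at times $0,\dots,t-1$. Its value is its expectation.

The reach-avoid objective of [1] is an example. It pays $\gamma^t$ if the target is first reached at time $t$ and no bad state has been seen. For $\gamma=1$, every measurable property is an objective. Every $\gamma$-objective is also a $1$-objective.

## 3 Problem Formulation

**Two-level model.** A map is a finite graph whose vertices are labeled by finite MDPs, called rooms. A *door* $d$ is a directed edge or the initial door $d_0$. It has an entrance distribution $\mathcal I_d$ on the non-reset states of the room it leads to.

A *skill* $j$ is a room together with a stationary low-level policy, and it induces a Markov chain $P_j$. The set $J$ of skills is finite. Each state of a skill is *interior* or *terminal*. A terminal state is either an *exit*, labeled by a direction, or a *final* state such as $s_{\rm reset}$, which ends the episode. A skill may be reused at many vertices and may have exits in several directions.

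Let $S_j$ be the set of interior states and $Q_j$ the restriction of $P_j$ to $S_j$. Functions on $S_j$ are extended by zero to terminal states.

**High-level control.** A run is a sequence of *visits* $k=1,2,\dots$. Visit $k$ starts at time $t_k$ through a door $d_k$; the first starts at time $0$ through the initial door. The planner picks a skill $j_k$ of that room, as a possibly randomized function of the doors and skills so far. Then an entry state $x_k\sim\mathcal I_{d_k}$ is drawn, and $P_{j_k}$ runs until a terminal state. After an exit, the next visit starts one step later through the corresponding door.

Put $w_k=\gamma^{t_k}$, with $w_k=0$ if visit $k$ does not occur and $w_\infty=0$.

**Assumption 1.** Each skill reaches a terminal state almost surely from every state, and $\mathbb E\sum_kw_k<\infty$.

The first condition says that $Q_j^n\to0$. The second is automatic for $\gamma<1$, and it holds whenever episodes have finite mean length, as in [1].

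**Latent models.** A latent model gives each skill the following:

- an embedding $\phi_j$ into a finite set $\bar S_j$, through which the policy factors;
- latent transitions, which induce a chain $\bar P_j$;
- latent entrance distributions $\bar{\mathcal I}_{d,j}$.

Embeddings preserve whether a state is interior, final, or an exit in a given direction. Latent runs are defined like true runs, with the same planner. The *trace* of a run lists the current door, skill and latent state at each time, padded with blanks after the episode. The true and latent values of an objective on traces are $V$ and $\bar V$.

**Losses.** Skill $j$ is trained alone. It starts from a distribution $\mu_j$ on non-reset states and is reset on termination. Let $\xi_j$ be the resulting stationary distribution and $T_j=1/\xi_j(s_{\rm reset})$. The loss of [1] is

$$L_j=\mathbb E_{s\sim\xi_j,\;a}\;\mathrm{TV}\big(\phi_j\mathbf P(\cdot\mid s,a),\ \bar{\mathbf P}(\cdot\mid\phi_j(s),a)\big),$$

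where $a$ is drawn from the policy. A latent model is *$(\lambda,\eta)$-accurate* if, for all skills and doors,

$$T_jL_j\le\lambda_j\qquad\text{and}\qquad\mathrm{TV}(\phi_j\mathcal I_d,\bar{\mathcal I}_{d,j})\le\eta_d .$$

Here $\lambda_j\ge0$ is the loss per training episode, and $\eta_d\in[0,1]$.

**Problem 1.** Given the environment, skills, training distributions and planner, determine $\mathrm{Gap}(\lambda,\eta)$, the supremum of $|V-\bar V|$ over all $(\lambda,\eta)$-accurate latent models and all $\gamma$-objectives.

No bound that uses the latent model only through its losses, and that holds for all objectives, can be smaller than $\mathrm{Gap}$.

## 4 Obtaining Low-Level Guarantees

This section concerns one skill at a time. All proofs are in the appendix.

### 4.1 Quantifying coverage

On $S_j$, define

$$\rho_j=\mu_j(\mathrm{Id}-Q_j)^{-1}=T_j\xi_j,\qquad G_j=(\mathrm{Id}-\gamma Q_j)^{-1},$$

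$$m_j=\rho_j(\mathrm{Id}-\gamma Q_j)=\gamma\mu_j+(1-\gamma)\rho_j.\tag{2}$$

Thus $\rho_j$ counts visits per training episode. We have $m_j\ge\mu_j$, with equality when $\gamma=1$.

For $A\subseteq S_j$, let $h_A(s)=\mathbb E_s\gamma^{\mathrm{hit}(A)}$, where $\mathrm{hit}(A)$ is the first time that a visit started at $s$ is in $A$. For a finite measure $\nu$ on entry states, the *transfer function* is

$$\Gamma_j(\nu,\lambda)=\min_{K\ge0}\Big\{K\lambda+\max_{A\subseteq S_j}\big(\nu h_A-K\,m_jh_A\big)\Big\}.$$

For $\gamma=1$ and a distribution $\nu$, the inner maximum is the largest amount by which the chance of hitting a set from $\nu$ exceeds $K$ times that chance in training.

**Lemma 1.** The set $\mathcal E_j=\{h:\gamma Q_jh\le h\le1\}$ is the convex hull of the functions $h_A$. Moreover,

$$\Gamma_j(\nu,\lambda)=\max\{\nu h:\ h\in\mathcal E_j,\ m_jh\le\lambda\}.$$

The next lemma gives explicit estimates. The second needs no knowledge of the room's dynamics.

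**Lemma 2.** Let $\kappa_j(\nu)=\max_{s\in S_j}(\nu G_j)(s)/\rho_j(s)$.

1. If $\kappa_j(\nu)<\infty$, then $\Gamma_j(\nu,\lambda)\le\kappa_j(\nu)\lambda$.
2. For all $K\ge0$, $\;\Gamma_j(\nu,\lambda)\le K\lambda+\sum_s(\nu(s)-K\mu_j(s))_+$.

### 4.2 From losses to first disagreements

A *marking rule* for skill $j$ consists of numbers $q(s,s')\in[0,1]$ such that, for all $s\in S_j$ and $z\in\bar S_j$,

$$\sum_{s':\,\phi_j(s')=z}P_j(s,s')\,q(s,s')\le\bar P_j(\phi_j(s),z).\tag{3}$$

When the true chain moves from $s$ to $s'$, the new position is *marked* with probability $1-q(s,s')$, using fresh randomness. A mark records that the latent model may fail to follow this step.

For a single visit started at $s$, let $u_j(s)=\mathbb E_s\gamma^{\theta-1}$, where $\theta\ge1$ is the first marked time. The skill is *$\lambda$-certified* if some marking rule has $m_ju_j\le\lambda$.

In a full run we also mark each entry state $x$, with probability $\big(1-\bar{\mathcal I}_{d,j}(z)/(\phi_j\mathcal I_d)(z)\big)_+$ where $z=\phi_j(x)$. The total probability of this mark is $\mathrm{TV}(\phi_j\mathcal I_d,\bar{\mathcal I}_{d,j})$.

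**Lemma 3.**

1. Every marking rule has $u_j\in\mathcal E_j$.
2. Every skill is $T_jL_j$-certified.
3. The true and latent runs can be coupled so that their traces agree before the first marked time $\theta$. Hence $|V-\bar V|\le\mathbb E\gamma^\theta$ for every $\gamma$-objective.

### 4.3 PAC estimates

Marks can be simulated without knowing $P_j$. Fix the latent model and an integer $M\ge1$. At an interior state $s$, draw $M$ independent successors and let $\hat p$ be the empirical distribution of their embeddings. Move to the first successor $s'$, and mark it with probability

$$\big(1-\bar P_j(\phi_j(s),\phi_j(s'))/\hat p(\phi_j(s'))\big)_+ .$$

Let $\hat\lambda_j$ be the fraction of $n$ independent training episodes that contain a mark.

**Theorem 1 (Certificates are PAC learnable).** Let $\gamma=1$ and $n\ge\ln(|J|/\delta)/(2\varepsilon^2)$. With probability at least $1-\delta$, every skill $j$ is $(\hat\lambda_j+\varepsilon)$-certified. Furthermore,

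$$\mathbb E\hat\lambda_j\le T_j\Big(L_j+\tfrac12\sqrt{|\bar S_j|/M}\Big).$$

For $M=1$ and a deterministic policy, the marking probability is the quantity averaged by the estimator of [1]. That quantity stays positive for an exact latent model with random transitions. Taking $M$ large removes this excess, but requires a simulator that can resample a step.

## 5 Obtaining High-Level Guarantees

### 5.1 Lifting on every instance

A *cutoff* is a random index $\sigma\in\{1,2,\dots,\infty\}$ at which the analysis abandons the run. Whether $\sigma=k$ is decided after $j_k$ is chosen and before $x_k$ is drawn. The decision may use the whole past and auxiliary randomness independent of the run. A cutoff does not affect the controller.

Define

$$a^\sigma=\mathbb E\Big[w_\sigma+\sum_{k<\sigma}w_k\eta_{d_k}\Big],\qquad\nu_j^\sigma(s)=\mathbb E\sum_{k<\sigma}w_k\,\mathbf 1\{j_k=j,\ x_k=s\}.$$

The first quantity pays for abandoned runs and entrance errors. The second pools all entries into skill $j$, so a reused skill spends its loss only once. Our bound is

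$$\Lambda(\lambda,\eta)=\inf_\sigma\Big\{a^\sigma+\gamma\sum_j\Gamma_j(\nu_j^\sigma,\lambda_j)\Big\}.$$

We write $\nu_j^\infty$ when no cutoff is used, and $n_d=\mathbb E\sum_kw_k\mathbf 1\{d_k=d\}$.

**Theorem 2 (Instance-optimal lifting).** Fix any environment, skills, training distributions, planner and $\gamma\in(0,1]$ satisfying Assumption 1.

1. *(Soundness)* If each skill $j$ is $\lambda_j$-certified and the entrance errors are at most $\eta_d$, then $|V-\bar V|\le\Lambda(\lambda,\eta)$ for every $\gamma$-objective.
2. *(Optimality)* For all $\lambda$ and $\eta$,
$$\tfrac13\Lambda(\lambda,\eta)\le\mathrm{Gap}(\lambda,\eta)\le\Lambda(\lambda,\eta).$$
3. *(Exact linear coefficients)* If all $\kappa_j(\nu_j^\infty)$ are finite, then for all $\lambda$ and $\eta$,
$$\mathrm{Gap}(\lambda,\eta)\le\sum_dn_d\eta_d+\gamma\sum_j\kappa_j(\nu_j^\infty)\lambda_j,$$
and none of these coefficients can be lowered. If some $\kappa_j(\nu_j^\infty)$ is infinite, then $\mathrm{Gap}(0,0)>0$.

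The coefficients are finite exactly when every interior state visited in deployment can be visited in training. So the coverage assumption of [1] is what makes the gap vanish at zero loss. Parts 1 and 2 also measure the price of violating it.

**Remark 1 (A fixed objective).** Fix a reach-avoid objective whose target and bad states are final. Some accurate latent model has gap at least $\Lambda/6$ for this objective. That model may contain a latent target state to which no true state is mapped. Without such states, a gap of at least $\Lambda/3-(1-V)$ is still attained when $\gamma=1$.

### 5.2 The optimal form of the original bound

We now specialize to the setting of [1]. Each skill has one exit direction, $s_{\rm reset}$ is the only final state, and the planner chooses a skill as a function of the current door. The objective is to reach a target room before a bad state or a reset, and embeddings preserve bad states.

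Restarting after each reset gives a chain with finite mean cycle length and stationary distribution $\xi$. Let $\xi(j)$ be the stationary probability of running skill $j$, and $\xi(\cdot\mid j)$ the conditional distribution of the state. Let $\iota_j$ be the average entry distribution over the visits that use $j$. This is the room's expected entrance distribution in [1] when the room is used with one skill. Unused skills are ignored.

Let $\eta_d$ be the entrance error at $d$, and let $L_{\mathcal I}=\sum_d\xi(d)\eta_d$, where $\xi(d)$ is the stationary frequency of passing through $d$. These are the weights that occur in the proof of (1). Weighting by the time spent in a room would only increase $L_{\mathcal I}$.

**Theorem 3.** Assume state coverage, so that $K_0=\max_{j,\,s\in S_j}\xi(s\mid j)/\xi_j(s)$ is finite. For every $\gamma\in(0,1]$,

$$|V-\bar V|\le\frac{L_{\mathcal I}+\gamma^2K_0\sum_j\xi(j)L_j}{\xi(s_{\rm reset})}.\tag{4}$$

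If $\mu_j/C\le\iota_j\le C\mu_j$ for all $j$, with $C\ge2$, then $K_0\le C^2$. For every such $C$ and every $\gamma$, the resulting coefficient $\gamma^2C^2$ is the least possible.

The ratio $K_0$ is an intermediate quantity in the proof of (1) and is at most its constant $K$. Thus (4) is always smaller than (1) by a factor of at least $1/(1-\gamma)$. It also applies to the undiscounted probability of success.

### 5.3 Computation and synthesis

Suppose the planner picks skill $j(d)$ at door $d$. On the reachable doors, define

$$W(d,d')=\mathbb E\big[\gamma^{t_{k+1}-t_k}\mathbf 1\{d_{k+1}=d'\}\mid d_k=d\big].$$

**Theorem 4.** For such planners, the following hold.

1. $\Lambda$ is the maximum of $y_{d_0}$ subject to
$$y_d\le1,\qquad y_d\le\eta_d+\gamma\,\mathcal I_dh_{j(d)}+(Wy)_d,\qquad h_j\in\mathcal E_j,\qquad m_jh_j\le\lambda_j .$$
It is therefore computable in polynomial time from explicit rational data.
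2. It is NP-hard to approximate $\mathrm{Gap}$ within any constant factor below $\mathrm e/(\mathrm e-1)$.

So, unless $\mathrm P=\mathrm{NP}$, every efficiently computable lifting bound loses some constant factor.

When the rooms are unknown, the local bounds still guide synthesis. Consider the setting of Sect. 5.2, and assume that target rooms are entered in safe states. A route $r=((d_i,j_i))_i$ to a target room has value $V(r)=\prod_i\gamma\,p(d_i,j_i)$, where $p$ is the discounted probability of a safe exit. Let $\bar p$ be its latent counterpart.

**Corollary 1.** Under the hypotheses of Thm. 2(1), let $b(d,j)\ge\eta_d+\gamma\Gamma_j(\mathcal I_d,\lambda_j)$ and

$$\underline V(r)=\prod_i\gamma\big(\bar p(d_i,j_i)-b(d_i,j_i)\big)_+ .$$

A shortest-path computation finds a route $\hat r$ maximizing $\underline V$. For every route $r$,

$$V(\hat r)\ge\underline V(\hat r)\ge V(r)-2\sum_ib(d_i,j_i).$$

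The same holds if the certificates and $b$ are computed with discount $1$.

For instance, if $\mathcal I_d\le C\mu_j$, then Thm. 1 and Lemma 2 allow $b(d,j)=\eta_d+C(\hat\lambda_j+\varepsilon)$. Only the comparison route $r$ needs to be well covered.

## 6 Case Studies

Two analytic examples show the roles of hitting probabilities and cutoffs. In both, $\gamma=1$ and $\eta=0$.

**Example 1 (Incomplete coverage).** Training starts in a state $s_1$, moves to $s_2$, and exits. The door leads to $s_2$ with probability $1-\varepsilon$. Otherwise it leads to an arbitrarily long passage never seen in training. The two start distributions have disjoint supports, and state coverage fails, so (1) does not apply for any discount.

Nevertheless, $\mathcal I_dh_A\le h_A(s_2)+\varepsilon\le h_A(s_1)+\varepsilon$ for every $A$. Taking $K=1$ gives $\Gamma(\mathcal I_d,\lambda)\le\lambda+\varepsilon$.

**Example 2 (A rare long detour).** Let $1/\varepsilon$ be an integer. A room has one interior state $s$, which moves to the exit. It is trained from $s$ with $\lambda=\varepsilon$. A start room sends the agent through one copy of this room with probability $1-\varepsilon$, and through $\varepsilon^{-2}$ copies otherwise. The start and end rooms are trained from their entrance distributions and have zero loss.

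The occupancy ratio at $s$ is $\kappa=1-\varepsilon+1/\varepsilon$. The ratio bound $\kappa\lambda$ is at least $1$, and so is every clipped bound $K\lambda+(\kappa-K)_+$. Stopping at the poorly covered state $s$ costs $1$, since every run visits it. In contrast, cutting off at the second copy gives $\Lambda\le2\varepsilon$.

## 7 Conclusion

Hitting probabilities in the rooms and a cutoff on the map determine, up to a factor 3, what separate training losses guarantee about a composed controller. In the original setting, they replace a constant exponential in the number of states by the optimal $\gamma^2C^2$.

We do not claim that the factor 3 is best possible. For one fixed objective with a small success probability, $\Lambda$ can be loose if latent targets are confined to target rooms. Like (1), the bound $\Lambda$ depends on the true environment; Lemma 2(2), Thm. 1 and Cor. 1 are the forms to use when the dynamics are unknown.

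# Appendix

## A Proofs from Sect. 4

We drop the index $j$ when only one skill is involved.

**Proof of Lemma 1.** Every $h\in\mathcal E$ equals $G(h-\gamma Qh)$ and is therefore nonnegative. So $\mathcal E$ is a polytope. The function $h_A$ equals $1$ on $A$ and $\gamma Qh_A$ off $A$, so it lies in $\mathcal E$. These equations determine $h_A$, because $Q^n\to0$.

Let $h$ be a vertex of $\mathcal E$ and put $A=\{h=1\}$. Suppose that $h(x)>\gamma Qh(x)$ for some $x\notin A$. Define

$$g(s)=\mathbb E_s\big[\gamma^{\mathrm{hit}(\{x\})}\,\mathbf 1\{\mathrm{hit}(\{x\})<\mathrm{hit}(A)\}\big].$$

Then $g(x)=1$, $g=0$ on $A$, and $g=\gamma Qg$ off $A\cup\{x\}$. For small $\varepsilon>0$, both functions $h'=h\pm\varepsilon g$ satisfy $h'\le1$. They also satisfy $\gamma Qh'\le h'$:

- on $A$, because $\gamma Qh'\le1=h'$;
- at $x$, because the inequality for $h$ is strict;
- elsewhere, because $g=\gamma Qg$.

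This contradicts $h$ being a vertex. Hence $h=\gamma Qh$ off $A$, and $h=h_A$.

The linear program $\max\{\nu h:h\in\mathcal E,\ mh\le\lambda\}$ is bounded, and $h=0$ is feasible. By duality, its value is $\min_{K\ge0}\{K\lambda+\max_{h\in\mathcal E}(\nu h-Kmh)\}$. The inner maximum is attained at some $h_A$. ∎

**Proof of Lemma 2.** Take $h\in\mathcal E$ with $mh\le\lambda$, and put $c=h-\gamma Qh\ge0$. By (2),

$$\nu h=\nu Gc\le\kappa(\nu)\,\rho c=\kappa(\nu)\,mh\le\kappa(\nu)\lambda.$$

Since $0\le h\le1$ and $\mu\le m$ on interior states, we also have $\nu h\le Kmh+\sum_s(\nu(s)-K\mu(s))_+$. Both claims now follow from Lemma 1. ∎

**Proof of Lemma 3.** *Part 1.* Let $e(s)=\sum_{s'}P(s,s')(1-q(s,s'))$ be the probability that the step from $s$ is marked. Conditioning on that step gives

$$u(s)=\sum_{s'}P(s,s')\big[1-q(s,s')+\gamma\,q(s,s')u(s')\big].$$

Since $0\le u\le1$, it follows that

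$$u(s)-\gamma Qu(s)=\sum_{s'}P(s,s')\big(1-q(s,s')\big)\big(1-\gamma u(s')\big)\in[0,e(s)].$$

Thus $u\in\mathcal E$. By (2), we also obtain

$$mu\le\rho e.\tag{5}$$

*Part 2.* Let $p_s=\phi P(s,\cdot)$ and $\bar p_s=\bar P(\phi(s),\cdot)$. The *canonical rule* is $q(s,s')=\min\{1,\bar p_s(\phi(s'))/p_s(\phi(s'))\}$. It satisfies (3) and has $e(s)=\mathrm{TV}(p_s,\bar p_s)$. Convexity of $\mathrm{TV}$ over the action, together with $\rho=T\xi$, gives $\rho e\le TL$. Now apply (5).

*Part 3.* Until the first mark, let the latent run copy the embedded true run and the planner's choices. The two planners see the same history, so these choices have the correct distribution.

At a true state $s$, let $r_s(z)$ be the left side of (3). It is the probability of an unmarked step to a state embedded at $z$. The measure $\bar p_s-r_s$ is nonnegative and has mass $e(s)$. If the step is marked, draw the latent successor from $(\bar p_s-r_s)/e(s)$. Given the joint past, the latent successor then has distribution $r_s+(\bar p_s-r_s)=\bar p_s$, as required.

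Entrances are treated in the same way. After the first mark, continue the two runs independently. Embeddings preserve terminal states and directions, so the traces agree before $\theta$. The payoffs therefore differ by at most $\gamma^\theta$. ∎

**Proof of Theorem 1.** Let $q(s,s')$ be the probability of no mark, given that the first sampled successor is $s'$. Given $\hat p$, exchangeability shows that the first successor is embedded at $z$ with probability $\hat p(z)$. The left side of (3) is therefore $\mathbb E\min\{\hat p(z),\bar p_s(z)\}\le\bar p_s(z)$. So $q$ is a marking rule.

For $\gamma=1$, the quantity $mu=\mu u$ is the probability that a training episode contains a mark. Hoeffding's inequality and a union bound over $J$ give the first claim.

For the second claim, the triangle and Cauchy–Schwarz inequalities give

$$e(s)=\mathbb E\,\mathrm{TV}(\hat p,\bar p_s)\le\mathrm{TV}(p_s,\bar p_s)+\tfrac12\sum_z\sqrt{p_s(z)/M}\le\mathrm{TV}(p_s,\bar p_s)+\tfrac12\sqrt{|\bar S|/M}.$$

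Apply (5), using $\sum_s\rho(s)\mathrm{TV}(p_s,\bar p_s)\le TL$ and $\sum_s\rho(s)\le T$. ∎

## B Proofs from Sect. 5

For a family $h=(h_j)_j$, write

$$F(\sigma,h)=a^\sigma+\gamma\sum_j\nu_j^\sigma h_j=\mathbb E\Big[w_\sigma+\sum_{k<\sigma}w_k\big(\eta_{d_k}+\gamma h_{j_k}(x_k)\big)\Big].$$

This is finite by Assumption 1. Let $\mathcal P=\prod_j\{h_j\in\mathcal E_j:m_jh_j\le\lambda_j\}$. By Lemma 1,

$$\Lambda=\inf_\sigma\max_{h\in\mathcal P}F(\sigma,h).\tag{6}$$

**Leaking models.** Our lower bounds use the following latent model, defined from functions $c_j:S_j\to[0,1]$ and numbers $\eta_d$. Its embeddings are the identity, and it has one extra final state $\dagger$. From an interior state $s$, under every action, it moves to $\dagger$ with probability $c_j(s)$ and otherwise follows the true transition. At door $d$, it enters $\dagger$ with probability $\eta_d$ and otherwise follows $\mathcal I_d$. All other transitions are exact, and in training $\dagger$ leads to the reset state.

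This model has $T_jL_j=\rho_jc_j$ and entrance errors $\eta_d$. Its canonical rule marks a step from $s$ with probability $c_j(s)$. An entrance is marked with probability $\eta_d$, independently of the entry state. In the coupling of Lemma 3, the latent run reaches $\dagger$ exactly at the first marked time $\theta$. Discounted reachability of $\dagger$ therefore has true value $0$ and latent value

$$D=\mathbb E\gamma^\theta .$$

**Proof of Theorem 2.** *Part 1.* Choose marking rules that witness the certificates. Then $u=(u_j)_j$ lies in $\mathcal P$ by Lemma 3(1). Fix a cutoff $\sigma$, and generate the marks with randomness independent of the run and of $\sigma$.

Let $Z_k$ indicate a marked entrance at visit $k$. Let $\theta_k\ge1$ be the time, counted from $t_k$, of the first marked step within that visit, or $\infty$ if there is none. If the first mark of the run occurs in a visit $k\ge\sigma$, then $\gamma^\theta\le w_\sigma$. Hence, on every run,

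$$\gamma^\theta\le w_\sigma+\sum_{k<\sigma}w_k\big(Z_k+\gamma^{\theta_k}\big).\tag{7}$$

The weight $w_k$ and the event $\{k<\sigma\}$ are determined before $x_k$ is drawn. Given that past, $Z_k$ has mean at most $\eta_{d_k}$. Given also $x_k$, the variable $\gamma^{\theta_k}$ has mean $\gamma u_{j_k}(x_k)$. Thus $\mathbb E\gamma^\theta\le F(\sigma,u)$. Lemma 3(3) and (6) prove the claim.

*Part 2.* The upper bound follows from Part 1 and Lemma 3(2). The lower bound has three steps.

*Step 1: one error pattern that defeats all cutoffs.* The vectors $(a^\sigma,(\nu_j^\sigma)_j)$ form a convex set, since two cutoffs can be mixed by an independent coin. The function $F$ is continuous and is affine in this vector and in $h$ separately. The set $\mathcal P$ is compact and convex. Under these conditions, the minimax theorem [16] allows the infimum and maximum in (6) to be exchanged. So there is $h\in\mathcal P$ with

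$$F(\sigma,h)\ge\Lambda\quad\text{for every cutoff }\sigma.\tag{8}$$

*Step 2: a latent model that realizes half of it.* Put $c_j=h_j-\gamma Q_jh_j$, which takes values in $[0,1]$. Take the leaking model for $c$ and $\eta$. By (2), $\rho_jc_j=m_jh_j\le\lambda_j$, so this model is accurate.

Its function $u_j$ is the fixed point of the monotone map $\Psi(v)=c_j+(1-c_j)\,\gamma Q_jv$, where products of functions are pointwise. The iterates of $\Psi$ converge to $u_j$ from any starting point, because $Q_j^n\to0$. Since $\gamma Q_jh_j\le1$,

$$\Psi(h_j/2)=c_j+\tfrac12\gamma Q_jh_j-\tfrac12c_j\,\gamma Q_jh_j\ \ge\ \tfrac12(c_j+\gamma Q_jh_j)=h_j/2 .$$

Iterating gives $u_j\ge h_j/2$.

*Step 3: a cutoff driven by the marks.* Let $\sigma$ be one plus the index of the visit containing the first mark, or $\infty$ if there is no mark. The event $\{k<\sigma\}$ says that visits $1,\dots,k-1$ are unmarked. It depends only on the past and on auxiliary randomness, so $\sigma$ is a cutoff. Visit $\sigma$, if it occurs, starts after time $\theta$. Hence $\mathbb Ew_\sigma\le D$.

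Splitting according to the visit that contains the first mark gives

$$D=\mathbb E\sum_{k<\sigma}w_k\big(\eta_{d_k}+(1-\eta_{d_k})\,\gamma u_{j_k}(x_k)\big).$$

For $\eta,v\in[0,1]$ we have $\eta+(1-\eta)v/2\ge(\eta+v)/2$. Together with Step 2, this yields

$$D\ge\tfrac12\,\mathbb E\sum_{k<\sigma}w_k\big(\eta_{d_k}+\gamma h_{j_k}(x_k)\big).$$

By (8), $\Lambda\le F(\sigma,h)\le D+2D\le3\,\mathrm{Gap}$.

*Part 3.* For the inequality, take $\sigma=\infty$ and apply Lemma 2(1).

For minimality, fix $j$ and $s\in S_j$. Take the leaking model with $c_j=\varepsilon\mathbf 1_{\{s\}}$ and no other error. Its only loss is $\lambda_j=\varepsilon\rho_j(s)$. Let $\tau_1<\tau_2<\cdots$ be the times at which the true run is at $s$ under skill $j$. By monotone convergence, as $\varepsilon\downarrow0$,

$$\frac D\varepsilon=\mathbb E\sum_i(1-\varepsilon)^{i-1}\gamma^{\tau_i+1}\ \longrightarrow\ \gamma\,(\nu_j^\infty G_j)(s).$$

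If $\rho_j(s)>0$, every valid coefficient of $\lambda_j$ is therefore at least $\gamma(\nu_j^\infty G_j)(s)/\rho_j(s)$. If $\rho_j(s)=0<(\nu_j^\infty G_j)(s)$, this model has zero loss and a positive gap. Leaking with probability $\varepsilon$ only at door $d$ gives $D/\varepsilon\to n_d$ in the same way. ∎

**Proof of Remark 1.** Use the model from Step 2, for which $D\ge\Lambda/3$. Let $\bar V^+$ and $\bar V^-$ be its values when $\dagger$ is labeled as a target and as a bad state, respectively. A run that reaches $\dagger$ has met no final state earlier, so $\bar V^+-\bar V^-=D$. One of the two values is thus at distance at least $D/2$ from $V$.

For $\gamma=1$, the difference $V-\bar V^-$ is the probability that the true run succeeds and contains a mark. This is at least $D-(1-V)$. ∎

**Proof of Theorem 3.** *The bound.* Use the canonical marking rules. Suppose the first mark is a step within a visit, rather than an entrance. Then both runs are still in the same room at time $\theta$. If they have already entered a target room, their payoffs agree. Otherwise both payoffs lie in $[0,\gamma^{\theta+1}]$.

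For this objective, the terms $\gamma^{\theta_k}$ in (7) can therefore be multiplied by $\gamma$ when bounding the payoff difference. With $\sigma=\infty$, Lemmas 1–3 give

$$|V-\bar V|\le\sum_dn_d\eta_d+\gamma^2\sum_j\kappa_j(\nu_j^\infty)\,T_jL_j .$$

Put $H=1/\xi(s_{\rm reset})$. Discounted counts are at most undiscounted counts, so the cycle formula gives

$$n_d\le H\xi(d),\qquad(\nu_j^\infty G_j)(s)\le H\,\xi(j)\,\xi(s\mid j).$$

Since $\rho_j=T_j\xi_j$, we obtain $\kappa_j(\nu_j^\infty)T_j\le H\xi(j)K_0$. This proves (4).

*The constant.* Fix $j$. Let $\ell(s)\ge1$ be the expected number of non-reset positions in a visit started at a non-reset state $s$. Put $t=\iota_j\ell$, and note that $T_j=1+\mu_j\ell$.

The measure $C\iota_j-\mu_j$ is nonnegative and has mass $C-1$. Hence $Ct-\mu_j\ell\ge C-1$, and so $T_j\le Ct-C+2\le Ct$. For $s\in S_j$,

$$\xi(s\mid j)=\frac{\big(\iota_j(\mathrm{Id}-Q_j)^{-1}\big)(s)}t\le\frac{C\rho_j(s)}t=\frac{CT_j}t\,\xi_j(s)\le C^2\xi_j(s).$$

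*Optimality.* Take one room followed by an exactly modeled target room, which has a single non-reset state and then resets. The first room has two interior states. State $s_1$ moves to the exit. State $s_2$ resets with probability $1/R$ and otherwise stays where it is. On $(s_1,s_2)$, let

$$\mu=\frac{(1,\,C)}{C+1},\qquad\iota=\frac{(C,\,1)}{C+1}.$$

The latent model is exact, except that $s_1$ resets with probability $\varepsilon$. Then

$$V-\bar V=\frac{\gamma^2C\varepsilon}{C+1},\qquad L_{\mathcal I}=0,\qquad H\sum_j\xi(j)L_j=\frac{t\,\varepsilon}{(C+1)\,T},$$

where $t=(2C+R)/(C+1)$ and $T=1+(2+CR)/(C+1)$. Any valid coefficient is therefore at least $\gamma^2CT/t$, which tends to $\gamma^2C^2$ as $R\to\infty$. ∎

**Proof of Theorem 4.** *Part 1.* Step 1 above shows that $\Lambda=\max_{h\in\mathcal P}\inf_\sigma F(\sigma,h)$. Fix $h\in\mathcal P$ and put $b_d=\eta_d+\gamma\mathcal I_dh_{j(d)}$. Then $F(\sigma,h)=\mathbb E[w_\sigma+\sum_{k<\sigma}w_kb_{d_k}]$.

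Assumption 1 implies $W^n\to0$ on reachable doors. The map $\Theta(y)=\min\{1,b+Wy\}$ is monotone and satisfies $|\Theta(y)-\Theta(y')|\le W|y-y'|$. It thus has a unique fixed point $y^*$. This point has entries in $[0,1]$ and dominates every $y$ with $y\le\Theta(y)$.

The process $\sum_{i<k}w_ib_{d_i}+w_ky^*_{d_k}$ is a submartingale, and it is a martingale until the first $k$ with $y^*_{d_k}=1$. It is dominated by the integrable variable $2\sum_iw_i$. Optional stopping gives $F(\sigma,h)\ge y^*_{d_0}$ for every cutoff, with equality when $\sigma$ is that first index. Maximizing over $h$ gives the stated program. Its coefficients are obtained by solving linear systems.

*Part 2.* Feige [17] proves the following for every $\varepsilon>0$. Given a family of $N$ sets and an integer $p\le N$, it is NP-hard to distinguish the case where $p$ sets cover all elements from the case where any $p$ sets cover at most a fraction $1-1/\mathrm e+\varepsilon$.

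Given such a family, take $\gamma=1$ and $\eta=0$. A shared room has one interior state for each set, and each of these states moves to the exit. It is trained from the uniform distribution, with $\lambda=p/N$.

A start room sends the agent into the corridor of a uniformly random element $i$. This corridor contains one copy of the shared room for each set containing $i$, entered at that set's state. It ends in a room that resets. The start and end rooms each have one interior state, are trained from that state, and have $\lambda=0$.

For any accurate latent model, the canonical marking probabilities $c(s)$ in the shared room satisfy $\sum_sc(s)\le p$. No marks occur elsewhere. By Lemma 3, the gap is at most

$$\Phi(c)=\mathbb E_i\Big[1-\prod_{s\ni i}(1-c(s))\Big].$$

Conversely, for every $c\in[0,1]^N$ with $\sum_sc(s)\le p$, the leaking model is accurate and attains $\Phi(c)$. So $\mathrm{Gap}$ is the maximum of $\Phi$ over these vectors.

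The function $\Phi$ is nondecreasing, so we may assume $\sum_sc(s)=p$. It is multilinear with nonpositive mixed second derivatives, and hence convex along each direction $\mathbf 1_{\{s\}}-\mathbf 1_{\{s'\}}$. We can therefore shift mass between two fractional coordinates until one becomes integral, without decreasing $\Phi$; this is pipage rounding [18]. Repeating this shows that $\mathrm{Gap}$ equals the largest fraction of elements covered by $p$ sets. Feige's theorem completes the proof. ∎

**Proof of Corollary 1.** Apply Thm. 2(1) to a single visit, treating its exits as final states and using no cutoff. This gives $|p(d,j)-\bar p(d,j)|\le b(d,j)$. The same argument works with discount $1$ in the certificates and in $b$, since every $\gamma$-objective is a $1$-objective.

Hence $p-2b\le(\bar p-b)_+\le p$. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. Therefore, for every route $r$,

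$$V(r)-2\sum_ib(d_i,j_i)\le\underline V(r)\le V(r).$$

The claim follows from $\underline V(\hat r)\ge\underline V(r)$. Maximizing $\underline V$ is a shortest-path problem on doors with the nonnegative weights $-\ln\big(\gamma(\bar p-b)_+\big)$. ∎
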